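# Fitting the generalized Mallows model is NP-hard for two rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study joint maximum likelihood estimation of the central ranking and the parameters $\theta_j\ge 0$ of the generalized Mallows model on $n$ items. We prove the following results. (1) The problem is NP-hard for every fixed sample size $N\ge2$, although the Kemeny consensus of two rankings is trivial to find. (2) For every fixed $\delta\in(0,1)$, it is NP-hard to come within a factor $\exp(n^{1-\delta})$ of the best likelihood, even when no item's rank varies by more than $n^\delta$ across the sample. (3) Posterior maximization under the conjugate prior is NP-hard with one observation and a prior built from one other ranking. (4) If $\theta_1\ge\dots\ge\theta_{n-1}$ is imposed, an optimal center for two rankings can be found by sorting. The hardness results concern worst-case data.

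## 1 Introduction

The generalized Mallows model [Fligner and Verducci, 1986] describes a population of rankings by a central ranking and one concentration parameter for each stage of the ranking process. In [Meilă et al., 2007] it was shown that the pairwise preference frequencies are sufficient for all of these parameters. That paper proposed an exact tree search for the Maximum Likelihood (ML) estimate, and argued that the search is efficient for concentrated distributions. We ask how small and how consistent a sample can be while the estimation problem remains intractable.

When all stages share one parameter, the ML center is the Kemeny consensus. Finding it was recently proved NP-hard for three rankings [Peters, 2026, Madarasi, 2026]. That line of work cannot go further, because either of two rankings is a Kemeny consensus of the pair.

With a separate parameter at each stage, two rankings behave differently. Consider $(u,z_1,\dots,z_{n-1})$ and $(z_1,\dots,z_{n-1},u)$. Inserting $u$ anywhere in the list of $z$'s gives a Kemeny consensus. Yet the likelihood approaches $n^{-2}$ when $u$ is first, and is at most $4^{-(n-1)}$ when $u$ is last. The likelihood is sensitive to how the disagreements are divided among the stages.

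We show that this sensitivity makes the problem NP-hard for two rankings, and hard to approximate within a nearly exponential factor. One ranking is trivial to fit, so this settles the complexity for every fixed sample size.

## 2 Background and main result

### 2.1 The likelihood

Let $\pi_1,\dots,\pi_N$ be complete rankings of $n$ items, and let $Q_{u'u}$ be the fraction of them in which $u'$ precedes $u$. For a candidate center $\sigma=(u_1,\dots,u_n)$, define

$$\bar V_\sigma(u_j)=\sum_{l>j}Q_{u_lu_j}.$$

Then $N\sum_u\bar V_\sigma(u)$ is the total Kendall distance from $\sigma$ to the sample. Put $\psi_m(x)=\sum_{r=0}^m e^{-xr}$. The generalized Mallows model with center $\sigma$ and parameters $\theta\in[0,\infty)^{n-1}$ gives the sample the likelihood $e^{-N\ell(\sigma,\theta)}$, where

$$\ell(\sigma,\theta)=\sum_{j=1}^{n-1}\Big[\theta_j\bar V_\sigma(u_j)+\ln\psi_{n-j}(\theta_j)\Big].\tag{1}$$

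As in [Meilă et al., 2007], the parameters are non-negative throughout. The best likelihood is understood as a supremum, since the optimal $\theta_j$ is infinite when $\bar V_\sigma(u_j)=0$.

### 2.2 The lower bound

**Theorem 1** *Fix $N\ge2$ and $\delta\in(0,1)$. Given $N$ rankings of $n$ items and a rational number $\lambda$, it is NP-hard to distinguish between the following cases.*

*(a) Some $(\sigma,\theta)$ with $n^{-\delta}\le\theta_j\le3\ln n$ for all $j$ has $\ell(\sigma,\theta)\le\lambda$.*

*(b) Every $(\sigma,\theta)$ with $\theta\ge0$ has $\ell(\sigma,\theta)\ge\lambda+n^{1-\delta}$.*

*This holds even if the $N$ ranks of each item differ by at most $n^\delta$.*

Hence, unless P = NP, no polynomial time algorithm always returns a model whose likelihood is within a factor $\exp(n^{1-\delta})$ of the supremum. Returning only the center of such a model is equally hard, because for fixed $\sigma$ the minimization of (1) splits into univariate convex problems.

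The exponent is nearly the best possible. We always have $\ell\ge0$, and the uniform model has $\ell=\ln n!$, so a factor $\exp(Nn\ln n)$ is achieved without looking at the data.

The proof occupies sections 3–5.

## 3 From the likelihood to an entropy cost

### 3.1 Eliminating the parameters

The geometric distribution on $\{0,1,\dots\}$ with mean $v$ has entropy

$$h(v)=\ln(1+v)+v\ln(1+1/v),\qquad h(0)=0.$$

Since $h'(v)=\ln(1+1/v)$ and $h''(v)=-1/(v(1+v))$, the function $h$ is increasing, concave and subadditive. We will also use

$$h(v)\le2\sqrt v,\qquad h(v)\le1+\ln(1+v),\qquad 0\le h(v)-1-\ln v\le1/v.\tag{2}$$

Define the *entropy cost* of a center, and its minimum, by

$$\Phi(\sigma)=\sum_u h(\bar V_\sigma(u)),\qquad \Phi^*=\min_\sigma\Phi(\sigma).$$

Repeating a sample turns this cost into a log-likelihood.

**Proposition 2** *Take $N$ rankings of $n_0$ items with minimum entropy cost $\Phi^*$. Make $R$ disjoint copies of the items, and let $n=Rn_0$. The $i$-th new ranking lists copy 1, then copy 2, and so on, each ordered by $\pi_i$. For the new sample,*

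$$\ell(\sigma,\theta)\ge R\Phi^*-8n_0^2\quad\text{for all }\sigma\text{ and }\theta\ge0.$$

*Moreover, some $(\sigma,\theta)$ with $\ln(1+1/n_0)\le\theta_j\le\ln(1+n^2)$ for all $j$ has $\ell(\sigma,\theta)\le R\Phi^*+2$.*

**Proof.** For the upper bound, concatenate $R$ copies of a minimizer of $\Phi$. Each item keeps its value $v=\bar V\le n_0$. At its stage choose the parameter $\ln(1+1/v')$, where $v'=\max(v,n^{-2})$. As $\psi_m(x)\le(1-e^{-x})^{-1}$, this stage contributes at most

$$h(v')\le h(v)+h(n^{-2})\le h(v)+2/n$$

to (1). Summing over the stages gives the upper bound.

For the lower bound, fix $\sigma$ and $\theta$. Consider an item $u$ that has $m$ items after it, and let $x$ be the parameter of its stage (take $x=0$ if $m=0$). Let $v$ be the part of $\bar V_\sigma(u)$ that comes from the copy containing $u$. Then $v\le n_0$, and the stage contributes at least $xv+\ln\psi_m(x)$.

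Let $Z$ be geometric with mean $v$, and let $Z_0$ and $Z_1$ be its remainder and quotient on division by $m+1$. Write $\mathrm H$ for entropy. Since $Z_0\in\{0,\dots,m\}$ and $\mathbb EZ_0\le v$, Gibbs' inequality gives

$$xv+\ln\psi_m(x)\ge \mathrm H(Z_0)\ge h(v)-\mathrm H(Z_1).$$

With $\rho=v/(1+v)$, the variable $Z_1$ is geometric with mean $\rho^{m+1}/(1-\rho^{m+1})\le v\rho^m$. Thus $\mathrm H(Z_1)\le2\sqrt{n_0}\,\rho_0^{m/2}$, where $\rho_0=n_0/(1+n_0)$. The sum of these errors over $m\ge0$ is at most $4\sqrt{n_0}(n_0+1)\le8n_0^2$. The terms $h(v)$ sum to at least $\Phi^*$ in each copy. □

### 3.2 Shifting the argument of the cost

The next construction adds the same large constant to every $\bar V_\sigma(u)$.

**Proposition 3** *Take $N\ge2$ rankings of a set $U$ of $m$ items, and an integer $M\ge2m\,h(M+m)$. Add a list of $M$ new items, always in the same internal order. Place it before $U$ in the first ranking and after $U$ in the others. The enlarged sample has*

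$$\Phi^*=\min_\sigma\Phi_M(\sigma),\qquad \Phi_M(\sigma)=\sum_{u\in U}h\big(M/N+\bar V_\sigma(u)\big),$$

*where $\sigma$ ranges over the orders of $U$ and $\bar V_\sigma$ refers to the original sample.*

**Proof.** The center consisting of $\sigma$ followed by the new list has cost $\Phi_M(\sigma)$.

Conversely, take any center. Let $\sigma$ be its restriction to $U$, and let $k$ be the number of new items before the last item of $U$. Each of these $k$ items costs at least $h((N-1)/N)\ge h(1/2)>1/2$. The value $\bar V$ of an item $u\in U$ is at least

$$(M-k)/N+\bar V_\sigma(u)\ge(1-k/M)\big(M/N+\bar V_\sigma(u)\big).$$

By concavity and $h(0)=0$, the total cost is at least $(1-k/M)\Phi_M(\sigma)+k/2$. This is at least $\Phi_M(\sigma)$, because $\Phi_M(\sigma)\le m\,h(M+m)\le M/2$. □

## 4 A hard pair of rankings

In this section $N=2$. We reduce from 3-PARTITION. Its input consists of positive integers $B,b_1,\dots,b_{3q}$ with $B/4<b_j<B/2$ and $\sum_jb_j=qB$. The question is whether the $b_j$ can be divided into $q$ groups of sum $B$. The problem is NP-complete even when the numbers are written in unary [Garey and Johnson, 1979].

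The items will be grouped into *modules*, which behave like jobs on one machine. Splitting a module is expensive. The cost of an unbroken module, as a function of its position, can be tuned through three integers. We make *fillers*, which are almost indifferent to their position, and *markers*, which prefer a prescribed position. All markers can reach their positions only if the fillers fit exactly between them.

### 4.1 The construction

Set

$$P=30q,\qquad T=CB^2P^4,\qquad L=B^2T^5,\qquad M=LT,$$

where $C$ is a sufficiently large absolute integer constant. All constants in $O(\cdot)$ below are absolute and independent of $C$.

There are $4q$ modules. Each has a length $p\in[5,10]$, a weight $w$ and a target $d$:

| module | length $p$ | weight $w$ | target $d$ |
|---|---|---|---|
| filler $j=1,\dots,3q$ | $20b_j/B$ | $0$ | $0$ |
| marker $i=1,\dots,q$ | $10$ | $1$ | $30i-10$ |

The lengths sum to $P$. All lengths and targets are multiples of $10/B$.

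For each module define

$$W=p^2-2w,\qquad E=2w-\frac{p^2}{2}-\frac{p^3/2+2wd}{T},\tag{3}$$

and consider the cubic

$$\chi(\xi)=\xi^3-p\xi^2+(p+E/T^2)\xi-W/T.$$

Both $E$ and $W$ are $O(1)$, and $W>0$. Therefore

$$\chi(0)<0,\qquad \chi(1)=1+O(1/T)>0,\qquad \chi(2)=8-2p+O(1/T)<0.$$

So $\chi$ has one root in each of $(0,1)$, $(1,2)$ and $(2,\infty)$. Round the first two roots up to multiples of $1/L$, call the results $a_1,a_2$, and put $a_3=p-a_1-a_2$. The numbers $La_i$ are positive integers, and $a_2,a_3\ge1$. Writing $e_2,e_3$ for the elementary symmetric polynomials in three variables, we have

$$e_2(a)=p+E/T^2+O(T^{-5}),\qquad e_3(a)=W/T+O(T^{-5}).\tag{4}$$

The module consists of three *layers*, where layer $i$ has $La_i$ items. Fix an order of the modules and an order inside each layer. On the resulting set $U$ of $m=LP$ items, define two rankings.

- $\pi_1$ lists the modules in the fixed order. Within a module it lists layers $3,2,1$, each in its fixed order.
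- $\pi_2$ lists the modules in reverse order. Within a module it lists layers $3,2,1$, each in reverse order.

Thus the rankings agree on a pair exactly when its items lie in different layers of one module.

Finally, add $M$ items as in Proposition 3. Its hypothesis reads $T\ge2P\,h(LT+LP)$. This holds because $h(LT+LP)=O(\ln T)$ and $P\le T^{1/4}$. The construction takes time polynomial in $q$ and $B$, since the rounded roots can be found by evaluating $\chi$ at multiples of $1/L$. It remains to analyze $\Phi_M$.

### 4.2 Centers as schedules

Lay out an order $\sigma$ of $U$ on $[0,P)$ *backwards*: the item that has $k$ items after it occupies the cell $[k/L,(k+1)/L)$.

Fix a module. Let $A_i$ be the set occupied by its layer $i$, and let $A=A_1\cup A_2\cup A_3$. With $|\cdot|$ denoting length, define for $t\in[0,P]$

$$\alpha_i(t)=|A_i\cap[0,t]|,\qquad \varphi(t)=\frac1p\sum_i\alpha_i(t),\qquad s(t)=t-p\varphi(t).$$

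So $s(t)$ is the length that other modules occupy to the left of $t$. For $t\in A_i$, put

$$z(t)=\alpha_i(t)+2\sum_{k>i}\alpha_k(t),\qquad y(t)=s(t)+z(t).$$

Doing this for every module defines $y$ on all of $[0,P)$.

Let $u$ be in layer $i$. An item after $u$ in $\sigma$ contributes to $2\bar V_\sigma(u)$ as follows. It contributes 2 if it is in a layer $k>i$ of the same module, 0 if it is in a layer $k<i$ of the same module, and 1 otherwise. Hence $0\le y(t)-2\bar V_\sigma(u)/L<1/L$ on the cell of $u$.

Let $F(x)=\ln(T+x)$. By (2), for every $t$ in that cell,

$$h\big(M/2+\bar V_\sigma(u)\big)=1+\ln(L/2)+F(y(t))+O(1/M).$$

Define the *cost of the module* by

$$K=\int_A\big[F(y(t))-F(t)+F'(t)\big]\,dt.$$

The sets $A$ of the different modules partition $[0,P)$. Summing over the items, and indexing the modules by $j$, we obtain

$$\Phi_M(\sigma)=\Lambda_0+L\sum_jK_j+O(P/T),\tag{5}$$

where $\Lambda_0=LP(1+\ln(L/2))+L\int_0^P(F-F')$ does not depend on $\sigma$.

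### 4.3 The cost of an unbroken module

Call a module *unbroken with start $s$* if it occupies $[s,s+p)$, with layers $1,2,3$ from left to right. Its cost is then

$$G(s)=\sum_{i=1}^3\int_0^{a_i}F(s+x)\,dx-\int_0^p(F-F')(s+x)\,dx.\tag{6}$$

**Proposition 4** *Let $\kappa=G(0)-wd^2/T^5$. For $0\le s\le P$,*

$$G(s)=\kappa+\frac{w(s-d)^2}{T^5}+O(P^3/T^6).$$

**Proof.** Expand the logarithms in (6) around $T+s$. This gives $G(s)=\sum_{k\ge1}\gamma_k(T+s)^{-k}$, with

$$\gamma_k=\frac{(-1)^{k-1}}{k}\left(p^k-\frac{p^{k+1}-\sum_ia_i^{k+1}}{k+1}\right),\qquad|\gamma_k|\le10^{k+1}.$$

Abbreviate $e_2(a),e_3(a)$ to $e_2,e_3$. Newton's identities and (4) yield

$$\begin{aligned}
\gamma_1&=p-e_2&&=-E/T^2+O(T^{-5}),\\
\gamma_2&=-\tfrac12(p^2-pe_2+e_3)&&=-W/(2T)+pE/(2T^2)+O(T^{-5}),\\
\gamma_3&=\tfrac13(p^3-p^2e_2+\tfrac12e_2^2+pe_3)&&=p^2/6+pW/(3T)+O(T^{-2}),\\
\gamma_4&=-\tfrac14(p^4-p^3e_2+pe_2^2+p^2e_3-e_2e_3)&&=-p^3/4+O(T^{-1}).
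\end{aligned}$$

Differentiating term by term,

$$G'(0)=\frac{E+W-p^2/2}{T^4}+\frac{p^3-p(E+W)}{T^5}+O(T^{-6}),$$

$$G''(0)=\frac{2p^2-2E-3W}{T^5}+O(T^{-6}),$$

and $G'''(s)=O(T^{-6})$ for all $s\ge0$. Substituting (3) gives

$$G'(0)=-2wd/T^5+O(P/T^6),\qquad G''(0)=2w/T^5+O(P/T^6).$$

The claim follows from Taylor's theorem. □

### 4.4 The cost of breaking a module

For an arbitrary order $\sigma$, let $A^c=[0,P)\setminus A$ and define

$$\bar s=\frac1p\int_As(t)\,dt,\qquad S=\int_{A^c}\varphi(t)(1-\varphi(t))\,dt.$$

An unbroken module has start $\bar s$ and has $S=0$. In general, $S$ measures how much other modules are interleaved with this one. We will show that interleaving is charged at the scale $T^{-2}$, far above the scale $T^{-5}$ of Proposition 4. We first need an algebraic inequality.

**Proposition 5** *Let $0\le\alpha_i\le a_i$ for $i=1,2,3$, and let $\varphi=\sum_i\alpha_i/p$. Then*

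$$\varphi\,e_2(a)-e_2(\alpha)\ge\varphi(1-\varphi)/100.$$

**Proof.** Put $x_i=\alpha_i/a_i$. Denote the left side by $\Delta(x)$, and let

$$D(x)=\sum_{i\ne k}a_ia_kx_i(1-x_k),$$

where the sum is over ordered pairs. We claim that $\Delta\ge D/100$ on $[0,1]^3$. Both functions are affine in each variable, so it suffices to check the vertices.

- At $(0,0,0)$ and $(1,1,1)$, both vanish.
- If only $x_i$ equals 1, then $\Delta=a_ie_2(a)/p\ge a_i/10$ and $D=a_i(p-a_i)\le10a_i$.
- If only $x_i$ equals 0, let $a',a''$ be the other two sizes and let $b=a'+a''\ge1$. Then $D=a_ib$ and $\Delta=a_i(b^2-a'a'')/p\ge3a_ib^2/40$.

This proves the claim. Next,

$$p^2\varphi(1-\varphi)=D+\sum_ia_i^2x_i(1-x_i).$$

For each $i$ choose $k\ne i$ with $a_k\ge1$. The number $x_i(1-x_k)+x_k(1-x_i)$ is a convex combination of $x_i$ and $1-x_i$, so it is at least $x_i(1-x_i)$. Hence $a_i^2x_i(1-x_i)\le a_iD$. It follows that $p^2\varphi(1-\varphi)\le(1+p)D\le p^2D$, which completes the proof. □

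**Proposition 6** *For every order $\sigma$ and every module,*

$$K\ge G(\bar s)+\frac{S}{200\,T^2}.$$

**Proof.** For $t\in A_i$, let

$$r(t)=p\varphi(t)-z(t)=\sum_{k<i}\alpha_k(t)-\sum_{k>i}\alpha_k(t),$$

$$f_t(x)=F(x+z(t))-(F-F')(x+p\varphi(t)).$$

Then $K=\int_Af_t(s(t))\,dt$. For $0\le x\le P$,

$$f_t'(x)=\frac{r}{(T+x+z)(T+x+p\varphi)}-\frac1{(T+x+p\varphi)^2}=\frac{r(t)-1}{T^2}+O(P/T^3).$$

Since $\int_A(s-\bar s)=0$, the mean value theorem gives

$$K=\int_Af_t(\bar s)\,dt+\frac1{T^2}\int_A(s-\bar s)\,r+O(P/T^3)\int_A|s-\bar s|.\tag{7}$$

We bound the three terms in turn.

*The first term.* Let

$$I(x)=\sum_{i<k}\int_{A_i\cap[0,x]}\alpha_k(t)\,dt,\qquad I=I(P).$$

This non-negative quantity measures the pairs placed against both rankings. The changes of variable $x=\alpha_i(t)$ and $x=p\varphi(t)$ show that

$$\sum_i\int_{A_i}F(\bar s+\alpha_i(t))\,dt-\int_A(F-F')(\bar s+p\varphi(t))\,dt=G(\bar s).$$

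On $[0,P+20]$ we have $F'\ge1/(2T)$. Hence $F(\bar s+z)\ge F(\bar s+\alpha_i)+T^{-1}\sum_{k>i}\alpha_k$ on $A_i$, and

$$\int_Af_t(\bar s)\,dt\ge G(\bar s)+I/T.\tag{8}$$

*The second term.* From $s(t)=\int_{A^c}1_{[x<t]}\,dx$ we get

$$s(t)-\bar s=\int_{A^c}\big(\varphi(x)-1_{[t\le x]}\big)\,dx.\tag{9}$$

Let $Y(x)=\int_{A\cap[0,x]}r$. Apart from cell boundaries, the derivative of $e_2(\alpha(t))$ is $\sum_{k\ne i}\alpha_k(t)$ on $A_i$ and is zero on $A^c$. Therefore $Y(x)=e_2(\alpha(x))-2I(x)$. By (9) and Proposition 5,

$$\begin{aligned}
\int_A(s-\bar s)\,r&=\int_{A^c}\big[\varphi(x)Y(P)-Y(x)\big]\,dx\\
&\ge\int_{A^c}\big[\varphi(x)e_2(a)-e_2(\alpha(x))-2I\big]\,dx\ \ge\ \frac S{100}-2PI.
\end{aligned}\tag{10}$$

*The third term.* For each $x$,

$$\int_A\big|\varphi(x)-1_{[t\le x]}\big|\,dt=2p\,\varphi(x)(1-\varphi(x)).$$

So (9) implies $\int_A|s-\bar s|\le2pS$.

Substituting this bound, (8) and (10) into (7), we find

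$$K\ge G(\bar s)+I\left(\frac1T-\frac{2P}{T^2}\right)+\frac S{T^2}\left(\frac1{100}-O(P/T)\right).$$

For large $C$ the first bracket is positive and the second is at least $1/200$. □

### 4.5 Recovering the partition

**Proposition 7** *One can compute in polynomial time a rational $\lambda_0$ such that the pair of section 4.1 has $\Phi^*\le\lambda_0$ if the 3-PARTITION instance is solvable, and $\Phi^*\ge\lambda_0+1$ otherwise.*

**Proof.** Let $\Lambda=\Lambda_0+L\sum_j\kappa_j$. This number is given explicitly in terms of rationals and their logarithms, so we can compute a rational $\lambda_0\in[\Lambda+\frac12,\Lambda+1]$ in polynomial time.

When Proposition 4 is applied to the $4q$ modules in (5), the total error is

$$O(LqP^3/T^6)+O(P/T)=O(1/C).$$

Choose $C$ so that its absolute value is at most $1/2$.

Suppose that a partition exists. Start each marker at its target and fill each of the $q$ remaining intervals, of length 20, with one group of fillers. Keep all modules unbroken. Propositions 3 and 4 give $\Phi^*\le\Lambda+\frac12\le\lambda_0$.

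Conversely, suppose that $\Phi^*<\lambda_0+1$. Then some $\sigma$ has $\Phi_M(\sigma)<\Lambda+2$. Write $S_*=\sum_jS_j$. By (5) and Propositions 4 and 6,

$$\Phi_M(\sigma)\ge\Lambda-\frac12+B^2\sum_{\text{markers }j}(\bar s_j-d_j)^2+\frac{B^2T^3}{200}S_*.$$

Consequently

$$|\bar s_j-d_j|<2/B\ \text{ for every marker},\qquad S_*<500/(B^2T^3).\tag{11}$$

We round $\sigma$ to an order of whole modules. For each module $j$, let $t_j,t_j'$ be uniform points of the set it occupies, all independent. For $j\ne k$ put $\mu_{jk}=\Pr(t_j<t_k)$. Then

$$\mu_{jk}+\mu_{kj}=1,\qquad\bar s_k=\sum_{j\ne k}p_j\mu_{jk}.$$

If $t_j<t_k$ and $t_k'<t_j'$, then almost surely either $t_j<t_k<t_j'$ or $t_k'<t_j'<t_k$. The first of these events has probability $\mathbb E[\varphi_j(t_k)(1-\varphi_j(t_k))]\le S_j/p_k$. Likewise, the second has probability at most $S_k/p_j$. Thus $\mu_{jk}\mu_{kj}\le S_*$, and

$$\min(\mu_{jk},\mu_{kj})\le2S_*<1/3.$$

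Put $j$ to the left of $k$ when $\mu_{jk}>2/3$. This orients every pair. There is no directed triangle, since $\mu_{jk}+\mu_{kl}+\mu_{lj}\le2$. We therefore have a linear order of the modules.

Lay out the modules unbroken in this order, and let $s_k^*$ be their starts. Then $|s_k^*-\bar s_k|\le2PS_*<1/B$. By (11), every marker satisfies $|s_k^*-d_k|<3/B$. Both $s_k^*$ and $d_k$ are multiples of $10/B$, so they are equal. The fillers thus tile the $q$ intervals $[30i-30,30i-10)$, and the numbers $b_j$ in each interval sum to $B$. □

## 5 Proof of Theorem 1

We first show that, for each fixed $N\ge2$ and samples on $n_0$ items, it is NP-hard to distinguish

$$\Phi^*\le\lambda_0\qquad\text{from}\qquad\Phi^*\ge\lambda_0+\frac1{8n_0}.\tag{12}$$

For $N=2$ this follows from Proposition 7.

For $N\ge3$ we use the following known result. Given $N$ rankings of $m$ items and an integer $k$, it is NP-complete to decide whether some order has total Kendall distance at most $k$ from them. This holds for every fixed $N\ge3$ [Dwork et al., 2001, Peters, 2026, Madarasi, 2026].

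Apply Proposition 3 to such an instance, with $X=8Nm^3$ and $M=NX$. Its hypothesis follows from $h(v)\le2\sqrt v$ and $M\ge32m^2$. If $k(\sigma)$ is the total Kendall distance of $\sigma$, Taylor's theorem gives

$$\Phi_M(\sigma)=m\,h(X)+\frac{h'(X)}Nk(\sigma)-\varepsilon(\sigma),\qquad0\le\varepsilon(\sigma)\le\frac{m^3}{2X^2}=\frac1{16M}.$$

Also $h'(X)/N\ge1/(2M)$. Let $\Lambda=m\,h(X)+h'(X)k/N$. A positive instance has $\Phi^*\le\Lambda$, and a negative instance has $\Phi^*\ge\Lambda+7/(16M)$. As $n_0=m+M$, any rational $\lambda_0\in[\Lambda,\Lambda+1/(4M)]$ gives (12).

Now apply Proposition 2 to an instance of (12), with

$$R=(16n_0)^{\lceil3/\delta\rceil},\qquad n=Rn_0,\qquad\lambda=R\lambda_0+2.$$

For fixed $\delta$ the new sample has polynomial size, and $n^\delta\ge(16n_0)^3$. The ranks of each item differ by less than $n_0\le n^\delta$.

In the first case of (12), Proposition 2 gives (a), because $\ln(1+1/n_0)\ge1/(2n_0)\ge n^{-\delta}$ and $\ln(1+n^2)\le3\ln n$. In the second case, every $(\sigma,\theta)$ satisfies

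$$\ell(\sigma,\theta)-\lambda\ge\frac R{8n_0}-8n_0^2-2\ge\frac R{16n_0}=\frac n{16n_0^2}\ge n^{1-\delta},$$

which is (b). □

## 6 Ordered parameters and the conjugate prior

### 6.1 Ordered parameters

Parameters that decrease with the stage are suggested in [Meilă et al., 2007] as a way to emphasize the top of the ranking. For two rankings, this restriction removes the hardness.

**Proposition 8** *Let $N=2$, and let $c(u)$ be the number of items that precede $u$ in at least one ranking. Sorting by increasing $c(u)$ gives a center that minimizes $\ell(\cdot,\theta)$ simultaneously for all $\theta_1\ge\dots\ge\theta_{n-1}\ge0$.*

**Proof.** For any $\sigma$, at most $j-1$ of the items counted by $c(u_j)$ come before $u_j$. Hence

$$2\bar V_\sigma(u_j)\ge c(u_j)-(j-1).\tag{13}$$

If $u$ precedes $u'$ in both rankings, then $c(u)<c(u')$. So the sorted order respects every unanimous comparison. In that order, every item before $u_j$ is counted by $c(u_j)$, and no item after $u_j$ precedes it in both rankings. Equality therefore holds in (13). By the rearrangement inequality, with $\theta_n=0$, the sorted order also minimizes $\sum_j\theta_jc(u_j)$. □

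In particular, this center is optimal when $\theta$ is unknown but constrained to be non-increasing.

### 6.2 The conjugate prior

Write $\ell_\Gamma$ for (1) with $Q$ replaced by a matrix $\Gamma$. The conjugate prior of [Meilă et al., 2007] has density proportional to $e^{-\nu\ell_\Gamma(\sigma,\theta)}$. The posterior has the same form, with parameters $N+\nu$ and $(NQ+\nu\Gamma)/(N+\nu)$. Let $Q(\pi)$ be the matrix of a single ranking, and let $\Gamma_0$ have all off-diagonal entries equal to $1/2$.

**Proposition 9** *Fix $\delta\in(0,1)$. Given rankings $\pi_1,\pi_2$, take the single observation $\pi_1$ and the proper conjugate prior with*

$$\nu=1,\qquad\Gamma=(1-n^{-3})Q(\pi_2)+n^{-3}\Gamma_0.$$

*It is NP-hard to find $(\sigma,\theta)$ whose posterior density is within a factor $\exp(n^{1-\delta})$ of the maximum.*

**Proof.** The prior is proper because the off-diagonal entries of $\Gamma$ are positive and $\psi_m\ge1$. The posterior is proportional to $e^{-2\ell_{Q'}}$, where $Q'$ differs entrywise by at most $n^{-3}/4$ from the matrix $Q$ of the pair $\pi_1,\pi_2$.

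The function $H_m(v)=\inf_{x\ge0}[xv+\ln\psi_m(x)]$ is concave and non-decreasing, vanishes at 0, and is at most $h(v)$. Hence

$$|H_m(v)-H_m(v')|\le H_m(|v-v'|)\le2\sqrt{|v-v'|}.$$

Replacing $Q$ by $Q'$ changes each $\bar V_\sigma(u)$ by at most $n^{-2}/4$. So it changes $\inf_\theta\ell(\sigma,\theta)$ by at most 1, for every $\sigma$. The two cases of Theorem 1 therefore leave a gap of at least $2n^{1-\delta}-4$ in the optimal value of $2\ell_{Q'}$. For large $n$ this exceeds $n^{1-\delta}+1$, and evaluating $\ell_{Q'}$ at an approximate maximizer distinguishes the cases. □

## 7 Related work and discussion

The joint estimation problem and the conjugate prior studied here are those of [Meilă et al., 2007]. Better search heuristics were given in [Mandhani and Meilă, 2009], which describes the problem as NP-hard and as a generalization of rank aggregation.

The earlier hardness proofs that we know of concern the Kemeny objective. It is NP-hard for an unrestricted number of rankings [Bartholdi et al., 1989], for even $N\ge4$ [Dwork et al., 2001, with a correction in Biedl et al., 2009], for odd $N\ge7$ [Bachmeier et al., 2019], and for all $N\ge3$ [Peters, 2026, Madarasi, 2026]. The closest result to ours is in [Madarasi, 2026], which deduces that the ML center of a Mallows model with fixed dispersion is NP-hard to find from three observations. We use these theorems only for $N\ge3$. Hardness for two rankings is also known when the Kemeny objective is combined with matroid constraints supplied in the input [Ando and Yokoi, 2026]. In Theorem 1 the center is unconstrained, and the two rankings encode the whole optimization problem.

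Several ingredients of the proof have precedents. Jobs pinned at fixed positions are a standard device in reductions from 3-PARTITION [Garey and Johnson, 1979], and repetition is a standard way to enlarge an additive gap. The choice $e_2(a)\approx p$ makes all modules tie, to leading order, under the ratio rule of [Smith, 1956]. Proposition 6 is a quantitative analogue, for our nonlinear cost, of the contiguity properties in [Sidney, 1975]. Concave costs of the degrees of an oriented graph, which resemble $\Phi$, are studied in [Cardinal et al., 2008]. The step specific to our problem is Proposition 4, which produces quadratic penalties around arbitrary targets from the fixed function $h$ and three layer sizes.

Theorem 1 shows that, unless P = NP, no improvement of the search or of its heuristics gives a polynomial time exact algorithm, even for two rankings with rank differences at most $n^\delta$. It is a worst-case statement, and the polynomial in the reduction has high degree. It is consistent with fast search on random samples from a concentrated model, and it does not rule out approximating $\ell$ within an additive error $\varepsilon n$ for fixed $\varepsilon>0$.
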